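# How Many Charts Does Multi-rank Subspace-CUSUM Need? Sharp Bounds for Banks of Fixed Charts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-rank Subspace-CUSUM (MRS-C) of Lee et al. (2025) loses a constant factor in delay when spike strengths are unequal. We determine how much of this loss can be removed by a bank of $m$ CUSUM charts, each applying an arbitrary fixed function to the $d$ leading principal coordinates. Loss means the worst first-order delay over Gaussian changes of rank at most $d$ and information at least $\iota$, relative to the oracle delay at level $\iota$, as the run length grows in fixed dimension.

The least loss is at most a covering constant $\kappa(d,m)$ of the cone of decreasing vectors. For small $\iota$ it equals that constant up to a factor $1+O(\sqrt\iota)$, uniformly in $d$ and $m$. We compute $\kappa(d,1)\sim\frac14\log d$ exactly, prove $\kappa\sim(\log d)/(8\sqrt m)$ for $1\ll m\ll\log d$, and find the sharp asymptotics for $\log\log d\ll\log m\ll\log d$. For small $\iota$, no bank of projection-energy charts beats a single weighted chart by more than the factor above. Bounded loss takes $d^{\Theta(1)}$ charts. When the strengths fluctuate in time within one of $m$ optimally chosen classes, the same bounds hold for all stopping rules.

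## 1. INTRODUCTION

A low-rank change in covariance rarely has equal strength in all of its directions. The MRS-C procedure of Lee et al. (2025) accumulates the energy of each observation in an estimated signal subspace, and so weights these directions equally. For rank $d$ and signal-to-noise ratios $\rho_i$ with mean $\bar\rho$, they show that its delay exceeds the oracle delay by the factor
$$\mathcal K=\frac{\sum_i[\rho_i-\log(1+\rho_i)]}{d[\bar\rho-\log(1+\bar\rho)]}.$$
This factor tends to $d$ along $\rho=(x,x^2,\dots,x^2)$ as $x\to0$. For unknown rank they run one chart for each candidate rank, and make no optimality claim for that procedure.

Running charts in parallel might also remedy unequal strengths, since some truncation of the spectrum may be nearly flat. We ask how far this remedy goes, and what the best bank of a given size achieves. Our contributions are the following.

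- We show that retuned parallel MRS-C has loss at most $H_d=\sum_{i\le d}(\sqrt i-\sqrt{i-1})^2\sim\frac14\log d$. As the information level tends to zero, no bank of projection-energy charts does better.
- We reduce the optimal design of $m$ charts with arbitrary fixed increments to a covering problem on the sphere. The reduction is exact as the information level tends to zero, and the lower bound holds even with known eigenvectors.
- We solve the covering problem exactly for $m=1$, with sharp constants in two ranges of $m$, and up to constants in $\log m$ near full efficiency.
- We show that the same covering constant limits every stopping rule when the strengths fluctuate independently over time.

In contrast with Lee et al., who evaluate one statistic at a given profile, we optimize over all increments and take the worst profile. Our charts estimate eigenvectors but do not re-estimate strengths. For constant strengths this restriction is essential (Remark 4.4).

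### 1.1 Related Work

CUSUM is due to Page (1954), and its optimality for known laws to Lorden (1971) and Moustakides (1986). Xie, Xie and Moustakides (2020) treat a rank-one spike, where $\mathcal K=1$. Xie, Moustakides and Xie (2023) obtain first-order optimality by inserting a windowed estimate of the whole parameter.

Banks of charts are a standard alternative to estimation. Nikiforov (2001) designs nearly optimal banks covering a range of signal-to-noise ratios, and Han et al. (2007) optimize reference values for a scalar mean shift. In both, the bank covers a one-dimensional range. I know of no earlier lower bound on the number of charts needed for spike profiles. Least favorable laws, used in Section 5, are standard in robust detection (Unnikrishnan, Veeravalli and Meyn, 2011).

Covering the whole sphere by few caps is classical (Bárány and Füredi, 1988; Carl and Pajor, 1988). The logarithmic loss from replacing a vector by a flat one is also known (Bollobás and Nikiforov, 2004), so the elementary geometry behind $H_d$ is not new. Ben-Tal, El Housni and Goyal (2020) dominate the nonnegative part of a ball using the coordinate vectors and one flat vector, and our first construction adapts that idea. We also use Ingster's second-moment method, Maurey's sampling argument, and a variant of the inequality of Kearns and Saul (1998).

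## 2. PROBLEM SETUP

We normalize the known noise variance to one. Independent observations $x_t\in\mathbb R^k$ follow $N(0,I_k)$ up to time $\tau$, and $N(0,\Sigma)$ afterwards, where
$$\Sigma=I_k+U\operatorname{diag}(\rho)U^T,\qquad U^TU=I_d.$$
The *profile* $\rho$ lies in the cone $\mathcal C_d=\{\rho_1\ge\dots\ge\rho_d\ge0\}$, so $d\le k$ only bounds the rank. Put
$$\psi(x)=\Big(\frac{x-\log(1+x)}2\Big)^{1/2},\qquad I(\rho)=\sum_i\psi(\rho_i)^2,\qquad \Theta_\iota=\{\rho\in\mathcal C_d:I(\rho)\ge\iota\}.$$
Here $I(\rho)$ is the Kullback–Leibler information of the change. The oracle delay at information $\iota$ is $(1+o(1))\log\gamma/\iota$ when the average run length (ARL) is $\gamma$.

We write $\mathbb P_\infty$ and $\mathbb P_0$ for no change and immediate change. A family of stopping rules indexed by $\gamma$ is *admissible* if $\mathbb E_\infty T\ge\gamma$. Its *loss* is
$$K_\iota(T)=\sup_{\rho\in\Theta_\iota,\,U}\ \limsup_{\gamma\to\infty}\frac{\iota\,\mathbb E_0T}{\log\gamma}.$$
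Limits in $\gamma$ are always taken first, with $k$, $d$ and the number of charts fixed.

For a function $h$ on $\mathbb R^d$, $\mathbb E_\rho h$ and $\mathbb E_\infty h$ denote its means under $N(0,I_d+\operatorname{diag}\rho)$ and $N(0,I_d)$.

## 3. BANKS OF SUBSPACE CHARTS

### 3.1 General Charts

As in Lee et al., let $\hat U_{t+w}$ hold the $d$ leading eigenvectors, in order, of the sample covariance of $x_{t+1},\dots,x_{t+w}$. Set $y_t=\hat U_{t+w}^Tx_t$. We assume $w\to\infty$ and $w=o(\log\gamma)$, which includes their choice $w\asymp\sqrt{\log\gamma}$.

**Definition 3.1.** A *chart* consists of a window $w$, a measurable $g:\mathbb R^d\to\mathbb R$ and a threshold $b>0$, all of which may depend on $\gamma$. It computes
$$S_t=S_{t-1}^++g(y_t),\qquad S_0=0,\qquad \nu=\inf\{t:S_t\ge b\},$$
and stops at $\nu+w$. A *bank* of $m$ charts stops when its first chart does. An *energy chart* is one whose increment depends only on $\sum_{i\le r}y_{t,i}^2$, for some $r\le d$.

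MRS-C and its parallel version are banks of energy charts. Let $K_\iota^*(d,m)$ be the infimum of the loss over admissible banks of $m$ charts. All our lower bounds also hold for oracle charts, which use $y_t=U^Tx_t$ and $w=0$.

### 3.2 Weighted Procedure

Take unit vectors $a_1,\dots,a_m\in\mathbb R^d_+$ and $c\in(0,1]$. Using a common window and $b=\log(m\gamma)$, run the charts
$$g_j(y)=\frac12\sum_{i=1}^d\Big[\frac{\vartheta_{ji}}{1+\vartheta_{ji}}\,y_i^2-\log(1+\vartheta_{ji})\Big],\qquad \vartheta_{ji}=\psi^{-1}(c\sqrt\iota\,a_{ji}).\tag{1}$$
Let $e_r=r^{-1/2}(1,\dots,1,0,\dots,0)$, with $r$ ones. The choice $a_j=e_r$ gives an MRS-C chart of rank $r$ with a particular drift.

## 4. THEORETICAL ANALYSIS

Throughout, $L=\log d$, $u_i=\sqrt i-\sqrt{i-1}$, and $H=H_d=\|u\|^2$. We have $L/4\le H\le1+L/4$. The constants $C_0$ and $\iota_0>0$ below are absolute.

### 4.1 The Limit of Projection Energy

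**Theorem 4.1 (Energy charts).** For every $\iota>0$, the bank (1) with $a_r=e_r$ for $r=1,\dots,d$ and $c=H^{-1/2}$ is admissible and has loss at most $H$. If $\iota\le\iota_0$, every admissible bank of energy charts, of any fixed size, has loss at least $H/(1+C_0\sqrt\iota)$.

Thus parallel MRS-C reduces the worst-case factor from $d$ to about $\frac14\log d$. At small $\iota$, changing its drifts, thresholds or candidate ranks, or transforming the energies nonlinearly, gives essentially nothing more.

### 4.2 Optimal Banks

Define the covering constant $\kappa(d,m)$ by
$$\kappa(d,m)^{-1/2}=\max_{\|a_1\|=\dots=\|a_m\|=1}\ \min_{v\in\mathcal C_d,\ \|v\|=1}\ \max_j\,\langle a_j,v\rangle .$$
Taking absolute values shows that the $a_j$ may be assumed nonnegative.

**Theorem 4.2 (Reduction to covering).** For all $d,m,\iota$, a bank of the form (1) gives $K^*_\iota(d,m)\le\kappa(d,m)$. Conversely,
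$$K^*_\iota(d,m)\ge\frac{\kappa(d,m)}{1+C_0\sqrt\iota}\qquad\text{for }\iota\le\iota_0 .$$
For arbitrary $\iota>0$, put $B=\lceil\iota/\psi(1/2)^2\rceil$. If $d\ge B$, then $K^*_\iota(d,m)\ge\iota(3/4)^{B/2}\kappa(\lfloor d/B\rfloor,m)$.

In particular, $\sup_\iota K_\iota^*(d,m)=\kappa(d,m)$ exactly.

**Theorem 4.3 (The trade-off).**

(a) $\kappa(d,1)=H$ and $\kappa(d,d)\le(1+\sqrt H)/2$. For every $m$, $\kappa(d,m)\le(\sqrt{Hh}+h)/2$, where $h=1+L/(4m)$.

(b) If $m\to\infty$ and $m/L\to0$, then
$$\kappa(d,m)\sim\frac{L}{8\sqrt m}.$$

(c) If $d\to\infty$, $\log m/\log L\to\infty$ and $\log m/L\to0$, then
$$\kappa(d,m)\sim\Big(\frac{L\,\log(L/\log m)}{32\log m}\Big)^{1/2}.$$

(d) For large $d$ and $1/d\le\varepsilon\le1/2500$, the least $m$ with $\kappa(d,m)\le1+\varepsilon$ satisfies $\log m\asymp L/\sqrt\varepsilon$, with absolute constants.

By (a), one chart with $a=u/\sqrt H$ has the same guarantee as the entire MRS-C bank. Replacing each $e_r$ in that bank by the normalization of $e_r+u/\sqrt H$ improves the guarantee to $(1+\sqrt H)/2$ with no extra charts. For $d=10$ the two guarantees are about $1.57$ and $1.13$.

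By (c) and Theorem 4.2, at every fixed $\iota$ the loss diverges with $d$ if $m=d^{o(1)}$. By (d), polynomially many charts keep it bounded. In the range of (d), guaranteeing loss $1+\varepsilon$ at every information level takes $d^{\Theta(1/\sqrt\varepsilon)}$ charts.

**Remark 4.4 (Scope).** A procedure that learns a constant profile from the data, as in Xie, Moustakides and Xie (2023), can be first-order optimal. It is not a bank in the sense of Definition 3.1. The next section gives a model in which such learning does not lower the worst-case loss.

## 5. FLUCTUATING SPIKE STRENGTHS

Suppose that $U$ is fixed, but each post-change observation has its own profile, drawn independently from an unknown finitely supported law $\mu$. The designer partitions $\Theta_\iota$ into at most $m$ classes, and $\mu$ is supported in one of them. The case $m=1$ allows any such law on $\Theta_\iota$.

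Define the loss as before, with a supremum over $\mu$ in place of $\rho$, and with Lorden's worst-case delay in place of $\mathbb E_0T$. Let $K_\iota^{\rm fl}(d,m)$ be its infimum over partitions and over **all** admissible stopping rules.

**Theorem 5.1.** For all $\iota$, $K^{\rm fl}_\iota(d,m)\le\kappa(d,m)$, by a bank of the form (1). For $\iota\le\iota_0$,
$$K^{\rm fl}_\iota(d,m)\ge\frac{\kappa(d,m)}{1+C_0\sqrt\iota},$$
even if the rule is told $U$ and $\mu$.

For $m=1$ and small $\iota$, the single weighted chart is therefore minimax among all rules up to the factor $1+C_0\sqrt\iota$. The loss of about $\frac14\log d$ is then unavoidable.

## 6. CONCLUSION

We have identified the worst-case price of unequal spike strengths for banks of fixed charts, and for all rules under fluctuating strengths. The sharp constants concern small information levels, and the results are first-order in $\log\gamma$. It remains open to find the sharp constants for large $\iota$, and the limit of $\kappa(d,m)/\log d$ for fixed $m\ge2$.

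## APPENDIX A. PROOFS

### A.1 Preliminaries

Write $\phi(x)=x-\log(1+x)$. Integrating $\phi'(x)=x/(1+x)$ gives
$$\frac{x^2}{4(1+x)}\le\psi(x)^2\le\frac{x^2}4.$$
The upper bound is equivalent to $2\phi\phi''\le(\phi')^2$, so $\psi$ is concave. In particular,
$$I(\lambda v)\ge\psi(\lambda)^2\qquad\text{for unit }v\in\mathcal C_d\text{ and }\lambda>0.\tag{2}$$

Every $v\in\mathcal C_d$ has the form $\sum_rf_re_r$ with $f_r\ge0$. We use the identities
$$\langle e_r,e_s\rangle=e^{-|\log r-\log s|/2},\qquad\langle u,e_r\rangle=1,\qquad F:=\sum_rf_r=\langle u,v\rangle .$$
For unit $v$, the relation $1=\sum_rf_r\langle e_r,v\rangle$ gives
$$1\le F\le\sqrt H,\qquad\max_r\langle e_r,v\rangle\ge1/F.\tag{3}$$
Cauchy–Schwarz gives $u_i^2\le\frac14\log(i/(i-1))$ for $i\ge2$. Also $u_i^2\ge1/(4i)$. These prove the stated bounds on $H$. Finally, Hardy's inequality reads
$$\sum_r\langle a,e_r\rangle^2/r\le4\|a\|^2.\tag{4}$$

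Let $\mathcal G_t=\sigma(x_t,x_{t+1},\dots)$. Given $\mathcal G_{t+1}$, the vector $y_t$ is standard normal under $\mathbb P_\infty$. Hence the $y_t$ are i.i.d. $N(0,I_d)$ under $\mathbb P_\infty$, as in the argument of Lee et al.

Under $\mathbb P_0$, the conditional law of $y_t$ is $N(0,\Gamma_t)$ with $\Gamma_t=\hat U_{t+w}^T\Sigma\hat U_{t+w}$, and $I_d\preceq\Gamma_t\preceq(1+\rho_1)I_d$. The frame $\hat U_{t+w}$ diagonalizes the sample covariance $\hat\Sigma_{t+w}$, so Weyl's inequality gives
$$\|\Gamma_t-I_d-\operatorname{diag}\rho\|_{\rm op}\le2\|\hat\Sigma_{t+w}-\Sigma\|_{\rm op}\to0\quad\text{in probability}.\tag{5}$$
No eigenvalue gap is needed.

### A.2 Delay Bounds

**Lemma A.1.** The bank (1) is admissible. Suppose $\rho\in\Theta_\iota$ satisfies $\langle a_j,\psi(\rho)\rangle\ge c\|\psi(\rho)\|$ for some $j$, where $\psi$ acts coordinatewise. Then both $\mathbb E_0T$ and Lorden's delay are at most $(1+o(1))\log\gamma/(c^2\iota)$. The same holds in the model of Section 5 if one $j$ works for every profile in the support of $\mu$.

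*Proof.* Put $R^j_t=(1+R^j_{t-1})e^{g_j(y_t)}$ with $R_0^j=0$. Then $R_t^j\ge e^{S^j_t}$. Since $\mathbb E_\infty e^{g_j}=1$, the process $\sum_jR^j_t-mt$ is a $\mathbb P_\infty$-martingale in the filtration of the $y_t$. Optional stopping gives ARL at least $e^b/m=\gamma$.

Write $\vartheta_i=\vartheta_{ji}$. Direct calculation and concavity of $\psi$ give
$$\mathbb E_\rho g_j=\tfrac12\sum_i[\phi(\vartheta_i)+\phi'(\vartheta_i)(\rho_i-\vartheta_i)]\ge\sum_i[2\psi(\vartheta_i)\psi(\rho_i)-\psi(\vartheta_i)^2]\ge c^2\iota .$$
By (5), the mean of $g_j(y_t)$ converges to $\mathbb E_\rho g_j$. Under fluctuation, apply (5) to the mean profile, which lies in $\mathcal C_d$, and use that $\mathbb E_\rho g_j$ is affine in $\rho$.

The increments are stationary and $w$-dependent, with bounded variance. Fix $\eta>0$ and let $n=\lceil(1+\eta)b/(c^2\iota)\rceil$. By Chebyshev's inequality, $n$ consecutive increments sum to at least $b$ with probability $1-O(w/n)$. Blocks starting $n+w$ apart are independent, so $\mathbb E_0T\le(1+o(1))n$. Let $\eta\to0$.

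After a change at $\tau$, each statistic dominates its copy restarted from zero, which uses only post-change data. The same bound therefore holds for Lorden's delay. ∎

The next lemma replaces an arbitrary increment by a normalized log-likelihood ratio.

**Lemma A.2.** Fix a chart of an admissible bank and $\eta\in(0,1)$. For large $\gamma$ there is a function $h$, depending on $y$ only through $g(y)$, with $\mathbb E_\infty e^h\le1$ and the following property. For every $\rho$ and $R>0$, along any sequence $\gamma\to\infty$ on which $\mathbb E_\rho h\le R$,
$$\mathbb P_0\Big(\nu\le\frac{(1-\eta)\log\gamma}{R+3\eta}\Big)\to0 .$$

*Proof.* Rescale $g$ so that $b=\log\gamma$. Disjoint blocks of $n$ increments give independent chances to cross $b$, so $\mathbb E_\infty\nu\le n/\mathbb P_\infty(\nu\le n)$. Since $\mathbb E_\infty\nu\ge\gamma-w\ge\gamma/2$,
$$\mathbb P_\infty(\nu\le n)\le2n/\gamma\qquad\text{for all }n.\tag{6}$$

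Let $M=\sqrt b$, $\tilde g=\min(g,M)$, $n=\lceil b^2\rceil$, and $W=\sum_{t\le n}\tilde g(y_t)$. To reach $j(b+M)$, the walk must make $j$ successive climbs of height $b$, each overshooting by at most $M$. By (6) and the strong Markov property,
$$\mathbb P_\infty(W\ge j(b+M))\le(2n/\gamma)^j.$$
Put $\theta=\log(\gamma/(4n))/(b+M)$, which tends to $1$. Then
$$(\mathbb E_\infty e^{\theta\tilde g})^n\le\sum_{j\ge0}e^{\theta(j+1)(b+M)}(2n/\gamma)^j\le\gamma .$$
Hence $\mathbb E_\infty e^{\theta\tilde g}\le1+\eta$ for large $\gamma$. Define
$$h=\log\frac{e^{\theta\tilde g}+\eta}{1+2\eta}.$$
Then $\mathbb E_\infty e^h\le1$ and $\theta\tilde g\le h+2\eta$, and $h$ is bounded below uniformly in $\gamma$.

The densities of $N(0,\Gamma_t)$ relative to $N(0,I_d)$ are uniformly bounded in $L^p$ for some $p>1$ depending on $\rho$. By Hölder's inequality,
$$\mathbb P_0(y_t\in E\mid\mathcal G_{t+1})\le c_1\mathbb P_\infty(y_t\in E)^{c_2}\tag{7}$$
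for all Borel sets $E$, with positive constants $c_1,c_2$. Since $\mathbb P_\infty(h>x)\le e^{-x}$, the conditional second moments of $h(y_t)$ are uniformly bounded.

Let $N=\lfloor(1-\eta)b/(R+3\eta)\rfloor$. A run of $\lceil M\rceil$ increments above $M$ forces an alarm. Thus (6) gives $\mathbb P_\infty(g>M)\le e^{-M/2}$ for large $\gamma$. By (7), with $\mathbb P_0$-probability tending to one, $g(y_t)=\tilde g(y_t)$ for all $t\le N$.

The variables $h(y_t)-\mathbb E_0[h(y_t)\mid\mathcal G_{t+1}]$ are reverse martingale differences. By Doob's inequality, their sums over subintervals of $[1,N]$ are uniformly $O_P(\sqrt N)$. By (5), $N(0,\Gamma_t)$ approaches $N(0,I_d+\operatorname{diag}\rho)$ in total variation, in probability. The second-moment bound and Cauchy–Schwarz then give
$$\mathbb E_0\big|\mathbb E_0[h(y_t)\mid\mathcal G_{t+1}]-\mathbb E_\rho h\big|\to0 .$$
Consequently every subinterval sum of $\theta g(y_t)$ is at most $N(R+2\eta)+o_P(N)$. This is below $\theta b$ with probability tending to one. ∎

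### A.3 Information in a Mixture

Let $\lambda=\psi^{-1}(\sqrt\iota)$. Choose $\iota_0$ so that $\lambda\le1/4$ for $\iota\le\iota_0$, and write $A=\iota(1+C_0\sqrt\iota)$.

**Lemma A.3.** Let $\iota\le\iota_0$, and let $V$ be a random positive semidefinite matrix with $\|V\|_F\le1$. Let $Q$ be the mixture of the laws $N(0,I_d+\lambda V)$. Then
$$\mathrm{KL}(Q\,\|\,N(0,I_d))\le A\,\|\mathbb EV\|_F^2 .$$
The same bound holds for $\mathbb E_Qh$ whenever $\mathbb E_\infty e^h\le1$.

*Proof.* Let $1+X_\lambda$ be the density of $Q$ relative to $N(0,I_d)$, and let $V'$ be an independent copy of $V$. Gaussian integration gives
$$1+\mathbb E_\infty X_\lambda^2=\mathbb E\det(I_d-\lambda^2VV')^{-1/2}.$$
The eigenvalues of $VV'$ are nonnegative, with sum $x=\operatorname{tr}(VV')\le1$. So the determinant is at least $1-\lambda^2x$.

By convexity, $(1-\lambda^2x)^{-1/2}\le1+\omega(\lambda)x$, where $\omega(\lambda)=(1-\lambda^2)^{-1/2}-1$. Therefore $\mathbb E_\infty X_\lambda^2\le\omega(\lambda)\|\mathbb EV\|_F^2$. The same bound holds with $2\lambda$ in place of $\lambda$.

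The Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$ maps $X_{2\lambda}$ to $X_\lambda$. By Nelson's (1973) hypercontractive inequality, it is a contraction from $L^2$ to $L^3$ of Gaussian measure. Thus $\|X_\lambda\|_3\le\|X_{2\lambda}\|_2$.

For $x\ge-1$ we have $(1+x)\log(1+x)-x\le(x^2+|x|^3)/2$. Hence
$$\mathrm{KL}\le\tfrac12\big[\omega(\lambda)+\omega(2\lambda)^{3/2}\big]\|\mathbb EV\|_F^2=\big[\lambda^2/4+O(\lambda^3)\big]\|\mathbb EV\|_F^2 .$$
Since $\lambda^2/4\le\iota(1+\lambda)$, the first claim follows. The second is the variational inequality $\mathbb E_Qh\le\mathrm{KL}+\log\mathbb E_\infty e^h$. ∎

### A.4 Proofs of Theorems 4.1, 4.2 and 5.1

*Proof of Theorem 4.1.* The upper bound follows from (3), applied to $\psi(\rho)/\|\psi(\rho)\|$, and Lemma A.1.

For the lower bound take $v=u/\sqrt H$ and $\rho=\lambda v$. This profile lies in $\Theta_\iota$ by (2). For an energy chart of rank $r$, the function $h$ of Lemma A.2 is invariant under rotations of the first $r$ coordinates and ignores the rest.

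Let $V=O\operatorname{diag}(v_1,\dots,v_r)O^T\oplus0$, with $O$ Haar orthogonal. Then $\mathbb E_\rho h=\mathbb E_Qh$ and $\|\mathbb EV\|_F^2=\langle v,e_r\rangle^2=1/H$. Lemma A.3 gives $\mathbb E_\rho h\le A/H$ for every chart. By Lemma A.2 and a union bound, the loss is at least $\iota(1-\eta)/(A/H+3\eta)$. Let $\eta\to0$. ∎

*Proof of Theorem 4.2.* For the upper bound, apply Lemma A.1 with optimal $a_j$ and $c=\kappa^{-1/2}$, where $\kappa=\kappa(d,m)$.

For the lower bound, fix a finite $\delta$-net $\mathcal N$ of the unit vectors of $\mathcal C_d$. Let $h_1,\dots,h_m$ come from Lemma A.2, and put $R=A(\kappa^{-1/2}+2\delta)^2$. We claim that, for each large $\gamma$, some $v\in\mathcal N$ has $\mathbb E_{\lambda v}h_j\le R$ for all $j$.

Otherwise the sets $\mathcal N_j=\{v\in\mathcal N:\mathbb E_{\lambda v}h_j>R\}$ cover $\mathcal N$. For each nonempty $\mathcal N_j$, let $p_j$ be the point of least norm in its convex hull. Apply Lemma A.3 to the mixture of diagonal matrices that represents $p_j$. This gives $R<A\|p_j\|^2$.

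Minimality of $p_j$ gives $\langle p_j,v\rangle\ge\|p_j\|^2$ on $\mathcal N_j$. So every unit $v\in\mathcal C_d$ has inner product greater than $\kappa^{-1/2}+\delta$ with some $p_j/\|p_j\|$. This contradicts the definition of $\kappa$ and proves the claim.

Since $\mathcal N$ is finite, one $v$ works along a sequence $\gamma\to\infty$. Lemma A.2 gives loss at least $\iota(1-\eta)/(R+3\eta)$. Let $\eta,\delta\to0$.

For arbitrary $\iota$, take unit $v\in\mathcal C_{\lfloor d/B\rfloor}$. Form $\rho$ by repeating each coordinate of $v/2$ exactly $B$ times and padding with zeros. By (2), $\rho\in\Theta_\iota$. For two such profiles, the product of the likelihood ratios has $\mathbb P_\infty$-mean
$$\prod_i(1-v_iv_i'/4)^{-B/2}\le(1-\langle v,v'\rangle/4)^{-B/2}\le1+(4/3)^{B/2}\langle v,v'\rangle .$$
Since $\mathrm{KL}\le\chi^2$, mixtures of these profiles have information at most $(4/3)^{B/2}\|\mathbb Ev\|^2$. Repeat the preceding argument with this bound. ∎

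*Proof of Theorem 5.1.* For the upper bound, take optimal $a_j$ and assign each $\rho$ to an index maximizing $\langle a_j,\psi(\rho)\rangle$. Then apply Lemma A.1.

For the lower bound, any partition of $\Theta_\iota$ induces a partition of the unit vectors of $\mathcal C_d$ through $v\mapsto\lambda v$. The closed convex hull of some class contains a point of norm at most $\kappa^{-1/2}$. Otherwise the points of least norm would give a better covering, as above.

By Lemma A.3, for each $\eta>0$ some finitely supported $\mu$ on that class produces i.i.d. post-change data with information at most $A(1/\kappa+\eta)$. Lorden's (1971) theorem states that, for known laws with information $I$, every admissible rule has worst-case delay at least $(1-o(1))\log\gamma/I$. Let $\eta\to0$. ∎

### A.5 Proof of Theorem 4.3

**Part (a).** By (3), $\langle u/\sqrt H,v\rangle\ge H^{-1/2}$ for unit $v\in\mathcal C_d$. Conversely, $u/H$ is a convex combination of the $e_r$. Every unit $a$ therefore satisfies $\min_r\langle a,e_r\rangle\le\|u/H\|=H^{-1/2}$. Thus $\kappa(d,1)=H$.

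Split $\{1,\dots,d\}$ into at most $m$ intervals $[p,q]$ with $\log(q/p)\le L/m$. For each interval, let $z$ have coordinates $p^{-1/2}$ for $i\le p$, $u_i$ for $p<i\le q$, and zero afterwards. Then $\langle u,z\rangle=\|z\|^2\le h$. Also
$$\langle z,e_s\rangle=\max_{p\le r\le q}\langle e_r,e_s\rangle\qquad\text{for every }s.$$
By (3), each unit $v\in\mathcal C_d$ has $\langle z,v\rangle\ge1/F$ for some interval. The corresponding vector $a=u/\sqrt H+z/\sqrt h$ satisfies
$$\|a\|^2\le2+2\sqrt{h/H},\qquad\langle a,v\rangle\ge\frac F{\sqrt H}+\frac1{F\sqrt h}\ge2(Hh)^{-1/4}.$$
Normalizing gives the stated bound. For $m=d$, use singletons and $h=1$.

**Part (b).** The upper bound follows from (a). For the lower bound, fix nonnegative unit vectors $a_1,\dots,a_m$. We construct a random element of $\mathcal C_d$ that is far from all of them.

Let $Z=\sum_{r\le d}1/r\ge L$ and $\pi_r=1/(rZ)$. Put
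$$A_j(r)=\tfrac12\sqrt Z\,\langle a_j,e_r\rangle,\qquad\alpha_j=\mathbb E_\pi A_j.$$
By (4), $\mathbb E_\pi A_j^2\le1$. Hence $\operatorname{Var}_\pi A_j\le1-\alpha_j^2\le(\sqrt2-\alpha_j)^2$.

Fix $\eta\in(0,1/10]$, let $\epsilon=m^{-1/3}$, and define
$$f(r)=\Big(\epsilon^{-2}+\sum_j\frac{(A_j(r)-\alpha_j)^2}{(\sqrt2-\alpha_j)^2}\Big)^{-1/2}.$$
Then
$$f\le\epsilon,\qquad fA_j\le\sqrt2-\alpha_j+\epsilon,\qquad\bar f:=\mathbb E_\pi f\ge(m+m^{2/3})^{-1/2}.$$
The last inequality is Jensen's.

Call $r$ *heavy for $j$* if $f(r)A_j(r)\ge\eta$. We have $\sum_jf^2(A_j-\alpha_j)^2\le2$. So, once $\epsilon\le\eta/2$, each $r$ is heavy for at most $8/\eta^2$ indices.

Take a Poisson process on $\{1,\dots,d\}$ with intensity $\pi_r/f(r)$, counting points with multiplicity. Let $X_j$ be the sum of $fA_j$ over its points. It has mean $\alpha_j$ and variance at most $\epsilon$. The sum of $f^2$ over the points has mean $\bar f$ and variance at most $\epsilon^2\bar f=o(\bar f^2)$.

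Delete a point if it is heavy for some $j$ and the other original points contribute more than $\alpha_j+\eta$ to $X_j$. By the Mecke formula, the other points form a copy of the same process. Chebyshev's inequality then bounds the expected deleted sum of $f^2$ by $8\epsilon\bar f/\eta^4$. The surviving sum of $f^2$ is therefore $(1+o_P(1))\bar f$.

Let $X_j'$ be the contribution to $X_j$ of the points that are not heavy for $j$. For $\theta>0$, the Poisson exponential formula gives
$$\log\mathbb Ee^{\theta X_j'}\le\theta+\epsilon\eta^{-2}e^{\theta\eta}.$$
Taking $\theta=\eta^{-1}\log(1/\epsilon)$ yields
$$\mathbb P(X'_j>\sqrt2)\le e^{1/\eta^2}m^{-(\sqrt2-1)/(3\eta)}=o(1/m).$$
With probability tending to one, $X_j'\le\sqrt2$ for all $j$.

Let $v$ be the sum of $f(r)e_r$ over the surviving points. Cross terms are nonnegative, so $\|v\|^2\ge(1-o_P(1))m^{-1/2}$.

If a point heavy for $j$ survives, then
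$$\tfrac12\sqrt Z\langle a_j,v\rangle\le(\sqrt2-\alpha_j+\epsilon)+(\alpha_j+\eta).$$
If none survives, the left side is at most $X'_j\le\sqrt2$. Hence, uniformly in $d$,
$$\kappa(d,m)\ge(1-o(1))\frac{L}{4(\sqrt2+\eta)^2\sqrt m}.$$
Let $\eta\to0$.

**Part (c).** Put
$$\Lambda=\tfrac12\log(L/\log m),\qquad q=\log m/\Lambda,\qquad\beta=\sqrt{q/L}.$$
The assumptions give $\Lambda\to\infty$, $q\to\infty$, $\beta\to0$ and $\log(1/\beta)\sim\Lambda$. We must show that $\kappa\sim1/(4\beta)$.

*Upper bound.* Fix $\eta\in(0,1/8)$. Choose a grid of at most $L/\eta+1$ ranks such that every $\log r$ is within $\eta$ of the logarithm of a grid point. Move each term of $v=\sum f_re_r$ to its grid point. This changes the cosine between $v$ and any vector of $\mathcal C_d$ by a factor of at most $e^\eta$. Our centers will lie in $\mathcal C_d$, so it suffices to treat unit $v$ supported on the grid.

Split the grid into $G=\lfloor\eta/\beta\rfloor$ groups of size $O_\eta(\beta L)$, and let $n=\lfloor(1-\eta)q\rfloor$. Consider all sums $z=e_{r_1}+\dots+e_{r_n}$ whose indices lie in a single group, with repetitions allowed. Counting multisets bounds their number by
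$$G\,(C_\eta/\beta)^n=\exp\{(1-\eta+o(1))q\Lambda\}\le m .$$
As centers take the normalizations of $u/\sqrt H+z/\|z\|$. Since $\langle u,z\rangle=n$ and $\|z\|^2\ge n$, these vectors have squared norm $2+o(1)$.

Let $c=\max_z\langle z,v\rangle/\|z\|$. For a group $g$, put
$$v_g=\sum_{r\in g}f_re_r,\qquad F_g=\sum_{r\in g}f_r,\qquad E_g=\langle v_g,v\rangle\ge\|v_g\|^2.$$
If $F_g>0$, sample the indices of $z$ independently from $g$ with probabilities $f_r/F_g$. Then
$$\frac{nE_g}{F_g}=\mathbb E\langle z,v\rangle\le c\,(\mathbb E\|z\|^2)^{1/2}\le c\Big(n+\frac{n^2E_g}{F_g^2}\Big)^{1/2}.$$
This gives $E_g\le c^2+cF_g/\sqrt n$. Summing over the groups yields $1\le Gc^2+cF/\sqrt n$.

Some center has squared cosine with $v$ at least $(F/\sqrt H+c)^2/(2+o(1))$. If $c^2\ge8\beta$, this is at least $(4-o(1))\beta$. Otherwise $cF\ge(1-8\eta)\sqrt n$, and it is at least
$$\frac{4cF}{(2+o(1))\sqrt H}\ge(4-o(1))(1-8\eta)\sqrt{1-\eta}\;\beta .$$
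Let $\eta\to0$.

*Lower bound.* We first record a moment bound. If $|Y|\le B$ and $\mathbb P(Y\ne0)\le p$, then as $p\to0$, uniformly in $\theta\ge0$,
$$\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le(1+o(1))\frac{\theta^2B^2}{4\log(1/p)}.\tag{8}$$
To see this, put $x=\theta B$ and $\ell=\log(1/p)$. For $x\le\ell/2$, the left side is at most $px^2e^x/2\le\sqrt p\,x^2/2$. For $x>\ell/2$, it is at most
$$\log2+(x-\ell)^++px\le\frac{x^2}{4\ell}\Big(1+\frac{16\log2}\ell+8p\Big).$$

Now fix $D\ge4$. For $i\le N=\lfloor L/D^2\rfloor$, let
$$J_i=\{r:(i-1)D^2+D\le\log r\le iD^2\}.$$
For any choice of $r_i\in J_i$, the Gram matrix of the $e_{r_i}$ has entries at most $e^{-D|i-i'|/2}$. Its norm is thus at most $1+4/D$. Hence, for unit $x$,
$$\sum_i\max_{r\in J_i}\langle x,e_r\rangle^2\le1+4/D.\tag{9}$$

Put $s=\frac12\sqrt{qL}$ and $p=s/N$, so that $\log(1/p)\sim\Lambda$. Independently, let $\xi_i$ be Bernoulli($p$), and draw $r_i\in J_i$ with probability proportional to $1/r$. Set $v=\sum_i\xi_ie_{r_i}$ and $\bar v=\mathbb Ev$. Then $\|v\|^2\ge\sum_i\xi_i=(1+o_P(1))s$.

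We have $\sum_{r\in J_i}1/r\ge D^2-D-1$. Cauchy–Schwarz and (4) therefore give, for large $d$,
$$\|\bar v\|^2\le\frac{4p^2N}{D^2-D-1}\le\zeta^2,\qquad\text{where }\zeta^2:=(1+5/D)q .$$
By (8), (9) and Chernoff's bound, every unit $x$ satisfies
$$\mathbb P(\langle x,v-\bar v\rangle>t)\le\exp\Big\{-\frac{\Lambda t^2}{1+4/D+o(1)}\Big\}\qquad(t>0).\tag{10}$$

Given $m$ centers, write $a_j=\alpha_jx_0+\alpha_j'x_j$. Here $x_0=\bar v/\|\bar v\|$, the unit vector $x_j$ is orthogonal to $x_0$, $\alpha_j'\ge0$, and $\alpha_j^2+\alpha_j'^2=1$. Since $q\Lambda=\log m$, inequality (10) and a union bound show that, with probability tending to one,
$$|\langle x_0,v\rangle|\le\zeta+1,\qquad\max_j\langle x_j,v\rangle\le\zeta .$$
On this event $\langle a_j,v\rangle\le\sqrt2(\zeta+1)$ for all $j$. Therefore
$$\kappa\ge(1-o(1))\frac{s}{2\zeta^2}=\frac{1-o(1)}{4\beta(1+5/D)}.$$
Let $D\to\infty$.

**Part (d).** Divide the coordinates into $J=\lfloor\log_2d\rfloor+1$ blocks $[2^j,2^{j+1})\cap[1,d]$.

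*Upper bound.* For unit $v\in\mathcal C_d$, monotonicity gives $\sum_j2^jv_{2^j}^2\le3$. The integers $n_j=\lceil2^{j/2}v_{2^j}\sqrt J\rceil$ thus satisfy $\sum n_j^2\le8J$ and $\sum n_j\le3J$. There are at most $\binom{4J}J\le16^J$ such sequences.

Given the sequence, block $j$ of $v$ is monotone, with values in $[0,n_j2^{-j/2}J^{-1/2}]$. For any probability measure, the monotone functions into $[0,1]$ have an $L^2$ $\delta$-cover of size $e^{C/\delta}$, with $C$ absolute (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Covering each block separately gives $e^{O(J/\delta)}$ vectors that approximate every such $v$ with squared error at most $\delta^2\sum n_j^2/J\le8\delta^2$. Take $\delta=\sqrt\varepsilon/4$ and normalize these vectors. Then $\kappa\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

*Lower bound.* Let $n$ be the largest power of two strictly below $1/(48\sqrt\varepsilon)$. Then $1\le n\le\sqrt d$. Start with the vector equal to $2^{-j/2}$ on block $j$. For large $d$, there are $J'\ge J/3$ blocks with $\sqrt d\le2^j\le d/2$.

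Split each of these blocks into $n$ equal consecutive parts. Multiply part $i\in\{0,\dots,n-1\}$ by $1-(i+\sigma_{ji})/(4n)$, where $\sigma_{ji}\in\{0,1\}$. All resulting vectors lie in $\mathcal C_d$ and have norm at most $\sqrt J$. Each differing bit contributes $1/(16n^3)$ to the squared distance between two of them.

The Varshamov–Gilbert bound supplies at least $2^{nJ'/8}$ words at pairwise Hamming distance at least $nJ'/8$. Their vectors are at least $\sqrt J/(20n)$ apart. At least a fraction $1/(40n)$ of these vectors have norms in a common interval of length $\sqrt J/(40n)$. The identity
$$\|x-x'\|^2=(\|x\|-\|x'\|)^2+\|x\|\|x'\|\,\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|^2$$
shows that their normalizations are at least $1/(24n)>2\sqrt\varepsilon$ apart.

If $\kappa\le1+\varepsilon$, each unit vector of $\mathcal C_d$ lies within $\sqrt\varepsilon$ of a center. No center can serve two of the selected vectors. Thus $m\ge2^{nJ'/8}/(40n)$, which gives $\log m\gtrsim L/\sqrt\varepsilon$. ∎
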